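# Gaussian noise is optimal for the negative spherical perceptron: a stable-denoising threshold for gradual noising of weights and stabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform measure on the solutions of the spherical perceptron with Gaussian patterns, negative margin $\kappa$ and load $\alpha$, assuming that the solution set has volume at least $e^{-O(N)}$. Replica theory predicts that diffusion sampling can meet a first-order transition inside the Replica Symmetric region. We ask whether another forward process avoids it.

We allow every process that releases information gradually and acts on the weights and on noisy readings of their stabilities. The noise may therefore depend on the instance. We call a process *tame* if its posteriors are pure states and its Bayes denoiser can be approximated without a small fraction of the patterns. We prove that if any such process is tame, then so is isotropic Gaussian diffusion, and we characterize when this happens.

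For very negative margins and bounded $\alpha\Phi(\kappa)$, we also prove the volume bound and replica symmetry. There, tame processes exist exactly up to $\alpha=(a_*+o(1))/\Phi(\kappa)$ as $\kappa\to-\infty$, where $a_*$ is explicit and numerically close to $1.98$.

## 1 Introduction

A denoising sampler is specified by a forward process that destroys a sample step by step. Reversing that process requires the posterior at every noise level. If the posterior undergoes a first-order phase transition along the way, known denoisers fail, even when the target is believed to be easy to sample.

The forward process is a design choice. One can use anisotropic noise, mask coordinates, emit a code one token at a time, or add noise in a feature space. A transition found for one choice might disappear for another. We show that in the negative spherical perceptron it persists over a very large class of choices.

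**Diffusion and its obstruction.** El Alaoui, Montanari and Sellke [1] turned Eldan's Stochastic Localization (SL) [2] into a sampling algorithm, and used stability to prove lower bounds. General observation schemes are developed in [3, 4]. Ghio, Dandi, Krzakala and Zdeborová [5] located first-order transitions for Gaussian and erasure noise, and found that the threshold depends on the noise. Bhatt et al. [6] compare continuous and masked diffusions on constraint satisfaction problems.

The closest rigorous result is due to Huang, Montanari and Pham [7, Theorem 2.4]. For replica symmetric spherical $p$-spin models, they show that a class of generalized SL processes cannot improve on the Gaussian threshold. Their models can be analyzed through a planted ensemble.

**Perceptron problems.** With negative margin, the spherical perceptron is a non-convex constraint satisfaction problem [8, 9]. Its overlap is nonzero, so ordinary planting is unavailable. A formula for its free energy with bounded continuous potentials appeared recently [10]. Our starting point is the work of Straziota, Demyanenko, Baldassi and Lucibello [11]. They used a double replica calculation to predict the frontier of SL in the $(\alpha,\kappa)$ plane. Where the glass transition is discontinuous, their frontier lies below it.

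The **main contributions** are the following. The first two assume that the solution set has volume at least $e^{-O(N)}$.

- We prove a monotonicity law (Theorem 1). Assign to each overlap the time at which it solves the saddle point equation of [11]. For a pure target and pure posteriors, this time cannot decrease when information is added. The information may be any randomized function of the weights and of noisy readings of the stabilities.
- We deduce that Gaussian noise is optimal (Theorem 2). If any gradual process of this kind has pure posteriors and a stable denoiser, then SL has them too. For noise acting only on the weights, purity follows from stability.
- For very negative margins and bounded $\alpha\Phi(\kappa)$, we prove all the required properties of the target (Theorem 3). The frontier of [11] is then the exact threshold for the whole class, and it lies strictly inside the Replica Symmetric region.

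These results concern phase transitions and stability of the denoiser. They are not running-time bounds.

Section 2 defines the processes, and Section 3 states the monotonicity law. Section 4 gives its applications, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries on noising processes

Fix $\kappa<0$ and $\alpha>0$, and let $M=\lfloor\alpha N\rfloor$. The patterns $x^1,\dots,x^M$ are independent $\mathcal N(0,I_N)$ vectors, forming the rows of $X$. The weights $w$ lie on the unit sphere, with uniform measure $\sigma$. Their stabilities are $s^\mu=x^\mu\cdot w$. With $f=\mathbf 1_{[\kappa,\infty)}$, put
$$Z_n=\int\prod_{\mu\le n}f(s^\mu)\,d\sigma,\qquad dp_n=Z_n^{-1}\prod_{\mu\le n}f(s^\mu)\,d\sigma ,$$
and let $p_n=\sigma$ if $Z_n=0$. The target is $p_M$. Our standing assumption is
$$\mathbb P(Z_M\ge e^{-AN})\to1\quad\text{for some constant }A.\tag{V}$$
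We write $\gamma_v$ for the $\mathcal N(0,v)$ density, $\gamma=\gamma_1$, $\Phi$ for the normal distribution function, and $G$ for a standard normal variable.

**Observations.** Draw $w\sim p_M$ and readings $u^\mu=s^\mu+\sqrt\tau\,G^\mu$, with independent noises. The resolution $\tau>0$ is arbitrary but independent of $N$. An *observation* $Y$ is the output of any Markov kernel applied to $(w,u)$. The kernel may depend on $N$, and takes values in a standard Borel space. It is *weight-only* if it ignores $u$.

We write $\langle\cdot\rangle$ for the posterior average given $(X,Y)$. The Bayes denoiser is $m=\langle w\rangle$, and the overlap is $q=\|m\|^2$. The observation is *pure* if
$$\|\operatorname{Cov}(w\mid X,Y)\|_F\to0\quad\text{in probability}.$$
Equivalently, the overlap of two posterior samples concentrates at $q$. For a constant observation, the denoiser is the *barycenter* $m_*$. We put $r_N=\|m_*\|^2$, and call the target pure if the constant observation is pure.

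**Processes.** A *noising process* is a family of observations $(Y_t)_{t\ge0}$, whose resolution may depend on $t$, such that:

- $Y_0$ is constant;
- $Y_t$ is a function of $Y_{t'}$ for $t<t'$;
- $\lim_{t\to\infty}\limsup_N\mathbb E\|w-m_t\|^2=0$.

It is *gradual* if for all $\varepsilon,L>0$ there is $\delta>0$ with the following property. Whenever $t<t'\le L$ and $t'-t\le\delta$, some kernel $\bar K(\cdot\mid Y_t)$ satisfies
$$\log\frac{d\,\mathrm{Law}(Y_{t'}\mid w,s,Y_t)}{d\bar K(\cdot\mid Y_t)}(Y_{t'})\le\varepsilon N\quad\text{with high probability}.\tag{1}$$

SL is the process that observes the path $h_t=Ntw+\sqrt N\,b_t$, with $b$ a standard Brownian motion. It is gradual. So are Gaussian diffusions of $(\sqrt Nw,Xw)$ with bounded signal-to-noise matrices that do not depend on $X$. So is every process emitting $O(N)$ tokens per unit time from a fixed alphabet, however the tokens are computed from $(w,u)$.

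**Stability.** The denoiser is *stable* if for all $\varepsilon,L>0$ there are $\eta>0$, a deterministic set $B$ of at least $\eta M$ indices, and estimators $\hat m_t=\hat m_t(X_{B^c},Y_t)$ such that
$$\limsup_N\mathbb P\Big(\max_{t\in I}\|\hat m_t-m_t\|>\varepsilon\Big)\le\varepsilon\quad\text{for every finite }I\subset[0,L].\tag{2}$$
The barycenter is stable if this holds for $I=\{0\}$. A process is **tame** if its denoiser is stable and every $Y_t$ is pure.

The estimators in (2) may use unlimited computation. To see what (2) covers, consider an algorithm with boundedly many steps. Suppose each step is a Lipschitz map, or a map $a\mapsto N^{-1}\sum_\mu\psi_\mu(x^\mu\cdot a)x^\mu$ with bounded Lipschitz $\psi_\mu$. These maps may depend arbitrarily on $Y_t$, with constants uniform in $N$ and $t\le L$. Deleting $\eta M$ patterns changes the output by $O(\sqrt\eta)$. If such algorithms track $m_t$ to every accuracy, the denoiser is stable.

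## 3 Asymptotic analysis through an effective time

Let
$$H_v(\omega)=\Phi\Big(\frac{\omega-\kappa}{\sqrt v}\Big),\qquad g_v=\frac{H_v'}{H_v}.$$
For $r\in[0,1)$, define $(\Omega_q)_{r\le q\le1}$ as follows. Draw $\Omega_r\sim\mathcal N(0,r)$. From there, run a Brownian motion conditioned on $\Omega_1\ge\kappa$. For $r\le q<1$, set
$$\hat q_r(q)=\alpha\,\mathbb E\,g_{1-q}(\Omega_q)^2,\qquad \Lambda_r(q)=\alpha(1-q)^2\,\mathbb E\,g_{1-q}'(\Omega_q)^2,$$
$$T_r(q)=\frac q{1-q}-\hat q_r(q)+r\,\hat q_r(r).\tag{3}$$
Appendix A shows that $T_r'(q)=(1-\Lambda_r(q))/(1-q)^2$.

The equation $T_r(r)=0$ is Gardner's equation for the overlap of the target. When it holds, $T_r(q)=t$ is the saddle point equation of the time-dependent free entropy in [11]. We therefore call $T_r(q)$ the *effective time*. A first-order transition is predicted when $T_r$ is not monotone.

**Theorem 1 (monotonicity).** *Assume (V) and that the target is pure. Let $Y^0,Y^1$ be pure observations, with $Y^0$ a function of $Y^1$. Let $(r,q_0,q_1)$ be a subsequential limit in law of $r_N$ and their overlaps. Then, almost surely, $r\le q_0\le q_1$, and*
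$$T_r(q_0)\le T_r(q_1)\qquad\text{whenever }q_1<1 .$$

Consider an interval on which $\Lambda_r>1$. Along any finite chain of nested pure observations, the limiting overlap takes at most one value in that interval. Changing the noise cannot make it cross the interval in small steps.

**Idea of the proof.** For a test function $\varphi$, consider the force $V=N^{-1}\sum_\mu\varphi(s^\mu,u^\mu)x^\mu$. In a pure posterior, the patterns behave like fresh Gaussian vectors in the direction of the part of $V-\langle V\rangle$ orthogonal to $w-m$. This determines the posterior variance of every combination $V-\lambda w$. Variances decrease when information is added, and optimizing over $\lambda$ and $\varphi$ gives the theorem.

The argument is a random-media analogue of the inequalities of Stam and Costa [12, 13]. The condition $\Lambda\le1$ is the counterpart of Plefka's condition [14].

## 4 Applications to the spherical perceptron

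### 4.1 Optimality of Gaussian noise

Let
$$\mathcal R=\{r\in[0,1):\ T_r(r)=0\text{ and }\Lambda_r(q)\le1\text{ for all }q\in[r,1)\}.$$

**Theorem 2.** *Let $\kappa<0$ and assume (V). The following are equivalent.*

*(a) Some gradual noising process is tame.*

*(b) SL is tame.*

*(c) The barycenter is stable, $\mathcal R\neq\emptyset$, and $\operatorname{dist}(r_N,\mathcal R)\to0$ in probability.*

*In that case, every subsequential limit $(r,q_t)$ for SL satisfies $T_r(q_t)=t$. Moreover, a weight-only process with a stable denoiser is automatically tame.*

The theorem assumes no replica formula for the target.

### 4.2 The threshold at large negative margin

Put $\psi(z)=\Phi(z)\,[(\log\Phi)''(z)]^2$, and define
$$\frac1{a_*}=\max_{x>0}\ x\,e^{-x^2/2}\int_{\mathbb R}e^{xz}\psi(z)\,dz .\tag{4}$$
Quadrature gives $a_*\approx1.98$. No proof uses this numerical value.

**Theorem 3.** *For all $a_0,\varepsilon>0$ there is $\kappa_0<0$ such that the following holds when $\kappa\le\kappa_0$ and $a:=\alpha\Phi(\kappa)\le a_0$.*

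1. *Assumption (V) holds. The overlap of two independent solutions converges in probability to a constant $r$ with $T_r(r)=0$, and the barycenter is stable.*
2. *If $\sup_q\Lambda_r(q)\le1$, then SL is tame. Otherwise no gradual noising process is tame.*
3. *The first alternative holds if $a\le a_*-\varepsilon$, and the second if $a\ge a_*+\varepsilon$.*

Since $a_0$ is arbitrary, the obstruction appears strictly inside the Replica Symmetric region.

## 5 Conclusion

Under (V), isotropic Gaussian noise is optimal for tame denoising among gradual processes acting on weights and noisy stabilities. At large negative margin, the threshold is the one predicted in [11].

We do not treat binary weights, or forward processes that use the patterns other than through the stabilities. Langevin dynamics is such a process. We also do not exclude a sampler that succeeds with an inaccurate or unstable denoiser. It would be interesting to find the least access to the patterns that moves the threshold.

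## References

[1] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.

[2] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[3] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[4] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[5] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective. arXiv:2308.14085.

[6] A. Bhatt, M. Gupta, G. Kolossov, A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589.

[7] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651, version of October 2026.

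[8] S. Franz, G. Parisi. The simplest model of jamming. J. Phys. A, 2016.

[9] A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. PTRF, 2024.

[10] OpenAI. The free energy of the spherical random perceptron. Preprint, 2026.

[11] D. Straziota, E. Demyanenko, C. Baldassi, C. Lucibello. Generative diffusion for perceptron problems: statistical physics analysis and efficient algorithms. arXiv:2502.16292.

[12] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[13] M. Costa. A new entropy power inequality. IEEE Trans. Inf. Theory, 1985.

[14] T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. J. Phys. A, 1982.

[15] M. Talagrand. *Mean Field Models for Spin Glasses*, I–II. Springer, 2011.

[16] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.

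[17] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[19] D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. Preprint, 2023.

[20] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[21] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

# Appendix

Throughout, $v=1-q$. We use freely that $\|X\|_{\rm op}/\sqrt N$ has bounded moments. Appendices B–F assume (V).

## A The scalar process

The variables $\Omega_q$ are sub-Gaussian, locally uniformly in $r$, and $g_v$ grows at most linearly. Also
$$1+vg_v'(\Omega_q)=\operatorname{Var}(\Omega_1\mid\Omega_q)/v\in[0,1],\tag{5}$$
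because restricting a Gaussian to a half-line reduces its variance. Hence $\hat q_r(q)$ and $\Lambda_r(q)$ are jointly continuous.

**Lemma 4.** *We have $\hat q_r'=\Lambda_r/v^2$. Let $\pi$ be conditionally independent of the path $\Omega$ given $\Omega_1$, and put $J_q=\mathbb E[(\Omega_1-\Omega_q)/v\mid\Omega_q,\pi]$. For $r\le q_0\le q_1<1$,*
$$\alpha(\mathbb EJ_{q_1}^2-\mathbb EJ_{q_0}^2)\ge\hat q_r(q_1)-\hat q_r(q_0).$$

*Proof.* Conditioning on $\pi$ reweights only the endpoint. So, given $\pi$, the path is a Doob transform of Brownian motion by a function $k_q(\omega)=\int\gamma_v(s-\omega)\,\nu(ds)$, and $J_q=(\log k_q)'(\Omega_q)$.

Given the endpoint, $(\Omega_1-\Omega_q)/v$ is a square-integrable martingale on $[r,q_1]$. Its projection $J_q$ is therefore one too. Itô's formula gives
$$\frac d{dq}\mathbb EJ_q^2=\mathbb E[(\log k_q)''(\Omega_q)^2]=v^{-4}\,\mathbb E\big(v-\operatorname{Var}(\Omega_1\mid\Omega_q,\pi)\big)^2 .$$
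For constant $\pi$, this is the first claim. In general,
$$\mathbb E[\operatorname{Var}(\Omega_1\mid\Omega_q,\pi)\mid\Omega_q]\le\operatorname{Var}(\Omega_1\mid\Omega_q)\le v .$$
Conditional Jensen gives the second claim. ∎

**Lemma 5.** *With $g=g_v(\Omega_q)$,*
$$\alpha\,\mathbb E[g\,(\Omega_q+vg-\kappa q)]=q-vT_r(q).\tag{6}$$
*If $r\in\mathcal R$, then $T_r$ is an increasing bijection from $[r,1)$ onto $[0,\infty)$.*

*Proof.* The identity $(\kappa-\omega)g_v=v(g_v'+g_v^2)$ turns the left side of (6) into $\alpha v\,\mathbb E[\kappa g-g']$. The derivatives of $H_{1-q}$ solve the backward heat equation. Thus $g=H'/H$ and $g'+g^2=H''/H$ are martingales, and $\mathbb E[\kappa g-g'-g^2]$ does not depend on $q$.

At $q=r$, the same identity and $\mathbb E[\Omega_rg]=r\,\mathbb Eg'$ show that this constant is $-r\,\mathbb Eg^2$. This proves (6).

For the second claim, write
$$\hat q_r(q)=\frac\alpha{\sqrt v}\int\frac{\gamma(z)^2}{\Phi(z)}\,\mathbb E\,\frac{\gamma_{q-r}(\kappa+\sqrt vz-\Omega_r)}{H_{1-r}(\Omega_r)}\,dz .$$
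A small complex perturbation of $q$ multiplies the modulus of the integrand by at most $Ce^{\epsilon(z^2+\Omega_r^2)}$, with $\epsilon$ small. By the sub-Gaussian tails, $T_r$ is analytic on $(r,1)$.

Since $\Omega_1>\kappa$ almost surely, (5) and bounded convergence give $\Lambda_r(q)\to0$ as $q\to1$. Hence $T_r\to\infty$. A nonconstant, nondecreasing analytic function is strictly increasing. ∎

## B Cavity estimates

### B.1 Adding a pattern

A cap $\{w\cdot e\ge\rho\}$ has $\sigma$-measure at most $(1-\rho^2)^{(N-1)/2}$. Put $\rho(a)=(1-e^{-2a-2})^{1/2}$. For large $N$,
$$\text{a measure with density at most }e^{aN}\text{ gives every }\rho(a)\text{-cap mass at most }e^{-N/2}.\tag{7}$$
In particular, $r_N\le\bar r$ with high probability, for some constant $\bar r<1$.

For a probability measure $\nu$ on the sphere, let $\zeta_b(x)=\nu\{w:x\cdot w\ge b\}$. Part (i) below is a version of Talagrand's add-one-constraint estimate [15, Chapter 8].

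**Lemma 6.** *Let $x$ be standard Gaussian.*

*(i) Suppose $\nu$ has density at most $e^{aN}$. Put $\rho=\rho(a)$ and $k=\Phi((\sqrt\rho\,G-b)/\sqrt{1-\rho})$. There are $c,C>0$, depending on $a,b$, such that*
$$\mathbb E(1-\zeta_b)^\ell\le\mathbb E(1-k)^\ell+\ell^2e^{-N/2},\qquad\mathbb P(\zeta_b\le\delta)\le C\max(\delta,e^{-N})^c .$$

*(ii) For any $\nu$, draw $w\sim\nu$ and condition $x$ on $x\cdot w=\kappa$. The probability that $\zeta_\kappa\le\delta$ is then at most $C_\kappa\,\delta\,\mathbb P(\zeta_{\kappa+1}\le\delta)$, where the last probability is unconditioned.*

*Proof.* (i) Draw $\ell$ points from $\nu$. By (7), their overlaps are at most $\rho$, except with probability $\ell^2e^{-N/2}$. Slepian's inequality gives the first bound. Since $k$ has a finite negative moment, $\mathbb E(1-k)^\ell\le C\ell^{-c}$. Take $\ell=\lfloor1/(2\delta)\rfloor$ when $e^{-N/8}\le\delta\le1/4$, and use monotonicity for smaller $\delta$.

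(ii) Write $x=x^\perp+sw$. The event $x\cdot w'\ge s$ reads $x^\perp\cdot w'\ge s(1-w\cdot w')$, which shrinks as $s$ grows. So $\mathbb P(\zeta_s\le\delta\mid s)$ is nondecreasing in $s$. Its value at $\kappa$ is therefore at most $C_\kappa\mathbb P(\zeta_s\le\delta,\ \kappa\le s\le\kappa+1)$.

This last event implies $\zeta_{\kappa+1}\le\delta$. For fixed $x$, the points $w$ with $\zeta_{x\cdot w}(x)\le\delta$ have mass at most $\delta$. ∎

By (i), on $\{Z_{n-1}\ge e^{-AN}\}$ the variable $\min(\log(Z_{n-1}/Z_n),AN)$ has bounded conditional moments of every order.

For information bounds we use a *truncated model*. In it, $w\sim p_{n_*}$, where $n_*$ is the largest $n\le M$ with $Z_n\ge e^{-AN}$. It agrees with the original model on an $X$-measurable event of probability $1-o(1)$. If $B=\{M'+1,\dots,M\}$, comparison with $p_{n_*\wedge M'}$ gives
$$I(X_B;w\mid X_{B^c})\le\mathbb E\log\frac{Z_{n_*\wedge M'}}{Z_{n_*}}\le C|B| .\tag{8}$$

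### B.2 Removing one or two patterns

Fix $k\in\{1,2\}$. Define a law $\mathbb Q$ as follows:

- draw $w$ from $p_{M-k}$;
- replace the last $k$ readings by independent standard normal variables;
- apply the original observation kernels;
- let the last $k$ patterns be standard Gaussian and independent of everything else.

A *cavity variable* is one that does not use the last $k$ patterns. A subscript $c$ denotes posterior quantities under $\mathbb Q$. Put
$$F=\prod_{\mu>M-k}f(s^\mu)\frac{\gamma_\tau(u^\mu-s^\mu)}{\gamma(u^\mu)},\qquad\zeta=\frac{Z_M}{Z_{M-k}} .$$
On $\{Z_M>0\}$, Bayes' rule gives $\langle\,\cdot\,\rangle=\langle\,\cdot\,F\rangle_c/\langle F\rangle_c$. Extend each law by $\ell$ independent replicas from its own posterior, the first being $(w,u)$. Then, on the same event,
$$\frac{d\mathbb P}{d\mathbb Q}=\frac{F^1\cdots F^\ell}{\zeta\,\langle F\rangle_c^{\ell-1}},\tag{9}$$
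where $F^i$ is $F$ evaluated at replica $i$.

**Lemma 7.** *For fixed $\ell$, events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability. The converse holds for cavity events.*

*Proof.* Under $\mathbb P$, exchangeability gives $\mathbb E(s^\mu)^2\le\mathbb E\|X\|_{\rm op}^2/M=O(1)$. So each $F^i$ is tight. Lemma 6 makes $1/\zeta$ tight, and $\mathbb P(\langle F\rangle_c\le\delta\zeta)\le\delta+o(1)$. Thus (9) is tight under $\mathbb P$, which proves the first claim.

Under $\mathbb Q$, condition on the cavity variables. By Šidák's inequality, all $k\ell$ new stabilities lie in $[\kappa,-\kappa]$ with probability at least $\mathbb P(|G|\le|\kappa|)^{k\ell}$. The readings are tight, $\mathbb E_{\mathbb Q}\langle F\rangle_c\le1$, and $\zeta\le1$. So (9) is bounded below on a fixed fraction of any cavity event whose probability is bounded below. ∎

Call a vector observable $U$ with $\sup\|U\|=O_P(1)$ *pure* if $\|\operatorname{Cov}U\|_F\to0$ in probability. Equivalently, $(U^1-U^2)\cdot(U^3-U^4)\to0$ for four replicas. By Lemma 7, a cavity observable is pure under $\mathbb P$ exactly when it is pure under $\mathbb Q$. In that case $(U^1-\langle U\rangle_c)\cdot(U^2-\langle U\rangle_c)\to0$ under both laws. Taking the posterior average gives
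$$\|\langle U\rangle-\langle U\rangle_c\|\to0 .\tag{10}$$

The next lemma uses the Gaussian behavior of random projections, as in [16].

**Lemma 8.** *Let $Y$ be pure, and let $U$ be a pure cavity observable. Let $\Sigma$ be the Gram matrix of $w-m_c$ and $U-\langle U\rangle_c$. For $\mu>M-k$, let $z^\mu\in\mathbb R^2$ be their inner products with $x^\mu$, and put $\omega^\mu=x^\mu\cdot m_c$.*

*Up to $o_P(1)$ in bounded-Lipschitz distance, the posterior law of $(\Sigma,(u^\mu,z^\mu)_{\mu>M-k})$ is obtained as follows. Draw $\Sigma$ and the readings from the cavity posterior. Draw the $z^\mu$ independently from $\mathcal N(0,\Sigma)$. Reweight by $F$, with $s^\mu=\omega^\mu+z_1^\mu$.*

*The normalizing constant is $\langle F\rangle_c+o_P(1)$ under both laws, and $\Sigma_{11}=v+o_P(1)$.*

*Proof.* Work under $\mathbb Q$, and first omit the reweighting. Let $\chi$ be a bounded Lipschitz test function. The mean of $\langle\chi\rangle_c$ over the new patterns is exactly the proposed value. By the Gaussian Poincaré inequality, its variance is at most
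$$C\sum_{i,j}\langle|U_i^1\cdot U_j^2|\rangle_c\le C\sum_{i,j}\big(\|\operatorname{Cov}_cU_i\|_F\|\operatorname{Cov}_cU_j\|_F\big)^{1/2}\to0 .$$
Here $U_1,U_2$ are the two centered observables.

In both the true and the proposed law, each new $s^\mu$ is centered Gaussian given the cavity variables, with variance in $[1/2,5]$. Each new $u^\mu$ is standard normal. Hence $F$ can be approximated in $L^1$, uniformly in $N$, by bounded Lipschitz functions. This justifies the reweighting.

Lemma 7 and the tightness of $1/\langle F\rangle_c$ transfer the result to $\mathbb P$. Finally, $\|w-m_c\|^2=1-\|m_c\|^2+o_P(1)$ by purity. ∎

For a pure target, apply the lemma to the constant observation:
$$\zeta=\prod_{\mu>M-k}H_{1-\|m_{*c}\|^2}(x^\mu\cdot m_{*c})+o_P(1).\tag{11}$$

**Lemma 9.** *Let the target be pure and $k=1$. Let $e_1,\dots,e_\ell$ be bounded cavity vectors. Let $\Xi$ be a tight random vector which, up to $o_P(1)$, is a cavity variable and continuously determines the Gram matrix of $(m_{*c},w,e_1,\dots,e_\ell)$. Suppose the law of $(\Xi,(s^\mu)_{\mu\in B})$ is exchangeable in $\mu$, where $M\in B$ and $|B|\to\infty$.*

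*Let $(\omega_*,s,y_1,\dots,y_\ell)$ be the projections of $x^M$ on these vectors. In any subsequential limit, their law given $\Xi$ is the centered Gaussian with that Gram matrix, reweighted by $f(s)/H_{1-r}(\omega_*)$. Any further tight cavity variable is independent of the projections given $(\Xi,s)$.*

*Proof.* Under $\mathbb Q$, the projections are conditionally Gaussian. By (9), (11) and Le Cam's third lemma, their limit under $\mathbb P$ is obtained by reweighting with
$$\frac{f(s)}{H_{1-r}(\omega_*)}\cdot\frac{\gamma_\tau(u^M-s)}{\gamma(u^M)} .$$
The second factor involves the projections only through $s$. This proves both claims conditionally on $s$. It remains to identify the law of $s$ given $\Xi$.

The same calculation with $k=2$ and no observation shows that $s^{M-1},s^M$ are asymptotically independent copies of $\Omega_1$, given $r$. So the empirical law of $(s^\mu)_{\mu\in B}$ converges to the law of $\Omega_1$. By exchangeability, that is also the limiting law of $s$ given $\Xi$. ∎

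## C Proof of Theorem 1

### C.1 Reduction

Permute the readings uniformly before applying the kernels, and reveal the permutation. This preserves the law of the overlaps and makes the patterns exchangeable.

Next we pin a few readings, following [17, 18]. Let $n\to\infty$ slowly. Round readings to an $n$-point grid that becomes dense in $\mathbb R$. Choose $\ell$ uniformly from $\{0,\dots,n-1\}$, and add to both observations the rounded readings at $\ell$ independent uniform indices.

By the chain rule, the mean conditional mutual information of two randomly chosen rounded readings is at most $(\log n)/n$. With high probability, the revealed values have conditional probability at least $n^{-n-1}$. So, if $n$ grows slowly enough, both observations stay pure and their denoisers move by $o_P(1)$.

Apply Lemma 8 with $k=2$. Given two readings, their stabilities are asymptotically independent, with densities proportional to $\gamma_v(s-\omega^\mu)f(s)\gamma_\tau(u^\mu-s)$. These laws are weakly continuous in $(\omega^\mu,u^\mu,v)$, including at $v=0$. The two readings are themselves asymptotically independent. At both levels, therefore,
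$$\operatorname{Cov}\big(\varphi(s^1,u^1),\varphi(s^2,u^2)\big)\to0\quad\text{in probability},\tag{12}$$
for every bounded Lipschitz $\varphi$.

### C.2 The variance of the force

Fix one level and $\varphi\in C_c^\infty(\mathbb R^2)$. Write $\varphi^\mu=\varphi(s^\mu,u^\mu)$. A tilde denotes subtraction of the posterior mean. Put
$$V=\frac1N\sum_\mu\varphi^\mu x^\mu,\qquad d=\frac1N\sum_\mu\operatorname{Var}\varphi^\mu,\qquad\beta=\frac1{Nv}\sum_\mu\operatorname{Cov}(\varphi^\mu,s^\mu).$$

**Lemma 10.** *The observable $V$ is pure. For fixed $v_*>0$, on $\{v\ge v_*\}$ and uniformly for bounded $\lambda$,*
$$\|\tilde V-\lambda\tilde w\|^2=d+v(\lambda-\beta)^2+o_P(1).$$

*Proof.* By (12), the covariance matrix of $(\varphi^\mu)_\mu$ has Frobenius norm $o_P(N)$. Hence $V$ is pure. Also by (12), $V\cdot w=N^{-1}\sum\varphi^\mu s^\mu$ and $N^{-1}\sum(\tilde\varphi^\mu)^2$ concentrate at their posterior means. Together with purity, this gives
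$$\|\tilde w\|^2=v+o_P(1),\qquad\tilde V\cdot\tilde w=\beta v+o_P(1).$$

Let $y=\tilde V-\beta\tilde w$, so that $y\cdot\tilde w=o_P(1)$. It remains to show that $\Delta=\|y\|^2-d$ tends to zero. With $\xi^\mu=x^\mu\cdot y-\tilde\varphi^\mu$, we have
$$\Delta=\frac1N\sum_\mu\tilde\varphi^\mu\xi^\mu+o_P(1).$$
Restrict all expectations to $\{v\ge v_*\}$. The operator norm bound and exchangeability give $\mathbb E(\xi^M)^2=O(1)$, and
$$\mathbb E[\Delta\tanh\Delta]=\alpha\,\mathbb E[\tilde\varphi^M\xi^M\tanh\Delta]+o(1).\tag{13}$$

Apply Lemma 8 with $k=1$ and $U=V-\varphi^Mx^M/N$. Since $\|x^M\|^2/N\to1$,
$$\xi^M=(z_2-\beta z_1)-\langle z_2-\beta z_1\rangle+o_P(1).$$
By (10), $\Sigma$ is asymptotically the Gram matrix of $(\tilde w,\tilde V)$. So, for fixed $(X,Y)$, $\Delta$ is asymptotically a function of $\Sigma$, and $\Sigma_{12}-\beta\Sigma_{11}\to0$.

In the law described by Lemma 8, $z_2-\beta z_1$ is therefore asymptotically a centered Gaussian given $(\Sigma,u^M,z_1)$. The reweighting and the factor $\tilde\varphi^M\tanh\Delta$ depend only on these conditioning variables. The $L^2$ bound on $\xi^M$ permits passage to expectations. Thus $\langle z_2-\beta z_1\rangle\to0$, and the right side of (13) tends to zero. ∎

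Now use subscripts $0,1$ for the two levels. At level 1, the fluctuations of $w$ and $V$ are asymptotically orthogonal to every bounded $(X,Y^1)$-measurable vector. Pythagoras' theorem and Lemma 10 give
$$d_0+v_0(\lambda-\beta_0)^2\ge d_1+v_1(\lambda-\beta_1)^2-o_P(1).$$
Choose $\lambda=\beta_0+1/v_0$, and use $v_1x^2\ge2x-1/v_1$. On $\{v_0,v_1\ge v_*\}$, we obtain
$$\frac1{v_1}+2\beta_1-d_1\ \ge\ \frac1{v_0}+2\beta_0-d_0-o_P(1).\tag{14}$$

### C.3 The scalar limit

By purity, the successive differences of $0,m_*,m_0,m_1,w$ are asymptotically orthogonal. So $r\le q_0\le q_1$, and the limiting Gram matrix of $(m_*,m_0,m_1,w)$ is the covariance of Brownian motion at times $r,q_0,q_1,1$.

Remove pattern $M$. At level $j$, let $\omega_j=x^M\cdot m_{jc}$. Let $\pi_j$ be the cavity posterior law of $u^M$, and $P_j$ the full posterior law of $(s,u)=(s^M,u^M)$. These objects are tight. Pass to a joint subsequential limit, and condition on $\Xi=(r,q_0,q_1)$ with $q_1<1$. The limit has three properties.

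1. By Lemma 9, $(\omega_0,\omega_1,s)$ is distributed as $(\Omega_{q_0},\Omega_{q_1},\Omega_1)$. Given $s$, the measure $\pi_0$ is independent of $(\omega_0,\omega_1)$.
2. By Lemma 8,
$$P_j(ds,du)\propto\gamma_{v_j}(s-\omega_j)f(s)\frac{\gamma_\tau(u-s)}{\gamma(u)}\,ds\,\pi_j(du).$$
3. $P_j$ is the conditional law of $(s,u)$ given $(\Xi,\omega_j,\pi_0,P_j)$.

For $j=1$, the third property already holds at finite $N$. For $j=0$, we must check that conditioning on $q_1$ is harmless. By (12), $M^{-1}\sum_\mu c^\mu\tilde\varphi^\mu\to0$ for any bounded $(X,Y^0)$-measurable coefficients $c^\mu$. Multiply by a bounded function of $\Xi$ and use exchangeability.

Take $\varphi$ supported in $\{s>\kappa\}$. Put $a_j=P_j\varphi$ and $\mathsf g_j=P_j[(s-\omega_j)/v_j]$. Integration by parts in property 2 gives
$$\frac{\operatorname{Cov}_{P_j}(\varphi,s)}{v_j}=P_j\Big[\partial_s\varphi+\frac{u-s}\tau\varphi\Big]-a_j\mathsf g_j .$$
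By property 3, the first term on the right has the same expectation for $j=0,1$. So does $P_j\varphi^2$.

Multiply (14) by a nonnegative continuous function of $\Xi$, compactly supported in $\{q_0,q_1<1\}$, and take expectations. By exchangeability and the $L^2$ bound on $s^M$, we get, conditionally on $\Xi$,
$$\frac1{v_1}-\frac1{v_0}\ge\alpha\,\mathbb E[2a_1\mathsf g_1-a_1^2]-\alpha\,\mathbb E[2a_0\mathsf g_0-a_0^2].$$

Let $\theta_n$ be smooth cutoffs, compactly supported in $\{s>\kappa\}$ and increasing to $1$ there. Choose $\varphi=\partial_s\theta_n+\theta_n(u-s)/\tau$. Another integration by parts gives $a_j=P_j[\theta_n(s-\omega_j)/v_j]$, which tends to $\mathsf g_j$ in $L^2$. Hence
$$\frac1{v_1}-\frac1{v_0}\ge\alpha(\mathbb E\mathsf g_1^2-\mathbb E\mathsf g_0^2).$$

Apply Lemma 4 with $\pi=\pi_0$. Properties 2 and 3 give $\mathsf g_0=J_{q_0}$ and $\mathbb E[\mathsf g_1\mid\omega_1,\pi_0]=J_{q_1}$. The right side above is therefore at least $\hat q_r(q_1)-\hat q_r(q_0)$. This is the inequality $T_r(q_1)\ge T_r(q_0)$. ∎

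## D Consequences of stability

We may project all estimators onto the unit ball, and relabel the patterns so that $B$ comes last.

**Lemma 11.** *If a weight-only process has a stable denoiser, then every $Y_t$ is pure. If the barycenter is stable, the target is pure.*

*Proof.* Let $\hat m$ ignore $x^M$. The readings play no role, so $F$ can be replaced by $f=f(s^M)$. Since $\zeta\le1$ and $\langle f\rangle_c\le1$, formula (9) gives
$$\mathbb E\|m-\hat m\|^2\ge\mathbb E_{\mathbb Q}\|\langle(w-\hat m)f\rangle_c\|^2 .$$
Project onto Hermite degrees zero and one in $x^M$. By Bessel's inequality, the right side is at least
$$\mathbb E_{\mathbb Q}\Big[\Phi(-\kappa)^2\|m_c-\hat m\|^2+\gamma(\kappa)^2\|\langle(w-\hat m)w^{\mathsf T}\rangle_c\|_F^2\Big].$$
Now $\operatorname{Cov}_cw=\langle(w-\hat m)w^{\mathsf T}\rangle_c-(m_c-\hat m)m_c^{\mathsf T}$. Stability therefore forces $\mathbb E_{\mathbb Q}\|\operatorname{Cov}_cw\|_F^2\to0$. Lemma 7 finishes the proof. ∎

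The next lemma turns a jump into instability. The general principle that sharp transitions obstruct restricted algorithms appears in [19].

**Lemma 12.** *Let a process be gradual and tame. For all $\delta,L>0$ there is a grid $0=t_0<\dots<t_\ell=L$ such that*
$$\liminf_N\mathbb P\Big(\max_j\|m_{t_{j+1}}-m_{t_j}\|\le\delta\Big)\ge1-\delta .$$

*Proof.* We use the truncated model for the information bounds. Fix a small $\varepsilon$, and take $B$ and $\hat m_t$ from (2). A bar denotes an average over $\mu\in B$. Let $\Pi_j^\mu$ be the law of $x^\mu$ given $Y_{t_j}$ and the earlier patterns, and let $e_j^\mu$ be its mean. We show that these means barely move between consecutive times, whereas a jump of the denoiser would move them.

*Step 1: a uniform bound.* For a unit vector $e$ and any law $\Pi$, the entropy inequality gives
$$\Pi[(x\cdot e)^2]\le4\big(1+\mathrm{KL}(\Pi\,\|\,\mathcal N(0,I))\big).\tag{15}$$
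Together with (8) and the chain rule, this gives $\sum_{\mu\in B}\mathbb E(s^\mu)^2\le C|B|$. The readings thus add at most $C|B|/\tau$ to the information in (8). By data processing,
$$\sum_{\mu\in B}\mathbb E\,\mathrm{KL}(\Pi_\ell^\mu\,\|\,\mathcal N(0,I))=I(X_B;Y_L\mid X_{B^c})\le C_L|B| .$$

Put $K^\mu=1+\max_j\mathrm{KL}(\Pi_j^\mu\,\|\,\mathcal N(0,I))$ and $\mathcal K=\overline{(K^\mu)^{2/3}}$. For each $\mu$, the divergences form a nonnegative submartingale in $j$. Doob's weak-type inequality gives $\mathbb E\mathcal K\le C_L$. This constant does not depend on $\varepsilon$, $B$ or the grid.

*Step 2: the means move little.* Let $D_j^\mu$ be the total variation distance between $\Pi_j^\mu$ and $\Pi_{j+1}^\mu$. The chain rule gives
$$\imath_j:=\log\frac{d\,\mathrm{Law}(Y_{t_{j+1}}\mid X,Y_{t_j})}{d\,\mathrm{Law}(Y_{t_{j+1}}\mid Y_{t_j})}(Y_{t_{j+1}})=\sum_{\mu\le M}\log\frac{d\Pi_{j+1}^\mu}{d\Pi_j^\mu}(x^\mu).$$
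This exceeds the left side of (1) by the logarithms of two likelihood ratios with mean at most one. So the excess is at most $O_P(1)$.

Two laws at total variation distance $D$ have Hellinger affinity at most $e^{-D^2/2}$. Successive conditioning therefore gives
$$\mathbb E\exp\Big(\tfrac12\sum_\mu(D_j^\mu)^2-\tfrac12\imath_j\Big)\le1 .$$
By gradualness, a fine enough grid has $\overline{(D_j^\mu)^2}\le\varepsilon^4$ for all $j$, with high probability. From (15) and Cauchy–Schwarz, $\|e_{j+1}^\mu-e_j^\mu\|\le4(D_j^\mu K^\mu)^{1/2}$. Hölder's inequality yields
$$\|\bar e_j\|\le2\mathcal K^{3/4},\qquad\|\bar e_{j+1}-\bar e_j\|\le4\varepsilon\mathcal K^{3/4}.\tag{16}$$

*Step 3: a jump would move them.* Let $\Delta_j=m_{t_{j+1}}-m_{t_j}$, and define $\hat\Delta_j$ likewise. The vector $\hat\Delta_j$ is a function of $(X_{B^c},Y_{t_{j+1}})$. So the variables $(x^\mu-e_{j+1}^\mu)\cdot\hat\Delta_j$, for $\mu\in B$, are martingale differences. By Step 1,
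$$\bar e_{j+1}\cdot\hat\Delta_j=\bar x\cdot\hat\Delta_j+o_P(1).$$

Symmetrize the patterns within $B$. Apply Lemma 9, with $\Xi$ consisting of $\bar x\cdot\hat\Delta_j$ and the Gram matrix of $(m_*,w,\hat\Delta_j)$. The variable $x^M\cdot\hat\Delta_j$ is bounded in $L^2$, and its conditional mean given $\Xi$ is $\bar x\cdot\hat\Delta_j$. Since $\mathbb E\Omega_r=0$ and $\mathbb E(\Omega_1-\Omega_r)=(1-r)\mathbb Eg_{1-r}(\Omega_r)$, Gaussian regression gives
$$\bar x\cdot\hat\Delta_j=c(r_N)\,(w-m_*)\cdot\hat\Delta_j+o_P(1),\qquad c(r)=\mathbb Eg_{1-r}(\Omega_r)\ge\gamma(\kappa).$$

By purity, $(w-m_*)\cdot\Delta_j=\|\Delta_j\|^2+o_P(1)$. Also $\bar e_j\cdot\Delta_j=o_P(1)$, because $\bar e_j$ is a function of $(X,Y_{t_j})$. Where all the estimators are $\varepsilon$-accurate, (16) now gives
$$\max_j\|\Delta_j\|^2\le C\varepsilon\mathcal K^{3/4}+o_P(1).$$
Since $\mathbb E\mathcal K\le C_L$, choosing $\varepsilon$ small proves the lemma. ∎

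## E Stochastic Localization runs at the effective time

**Proposition 13.** *Let the target be pure, let $t_N\to t<\infty$, and suppose the SL observation at $t_N$ is pure. Every subsequential limit $(r,q)$ satisfies $q<1$ and $T_r(q)=t$ almost surely.*

*Proof.* The posterior has density at most $e^{2\|h\|}/Z_M=e^{O(N)}$. By (7), $q$ stays away from $1$.

Apply the divergence theorem on the solution set to the field $e^{h\cdot w}(m-(m\cdot w)w)$. Since $h\cdot w/N\to t$ in $L^2$, we obtain
$$q-tv=\frac1N\sum_\mu\big\langle\delta(s^\mu-\kappa)\,(x^\mu\cdot m-\kappa\,m\cdot w)\big\rangle+o_{L^1}(1).\tag{17}$$
The delta functions denote surface integrals over the faces of the solution set.

Multiply by a continuous function $\chi(r_N,q)$ and by the indicator of $\mathcal G=\{Z_M\ge e^{-2AN}\}$. Let $\mathbb Q^\kappa$ be $\mathbb Q$ with $x^M$ conditioned on $x^M\cdot w=\kappa$. By exchangeability, (9) and the coarea formula, the right side of (17) has expectation
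$$\frac MN\,\gamma(\kappa)\,\mathbb E_{\mathbb Q^\kappa}\Big[\chi\,\mathbf 1_{\mathcal G}\,\frac{x^M\cdot m-\kappa\,m\cdot w}{\zeta}\Big]+o(1).\tag{18}$$

*Uniform integrability.* On $\mathcal G$ we have $\zeta\ge e^{-2AN}$. The two parts of Lemma 6 give $\mathbb Q^\kappa(\zeta\le\delta,\mathcal G)\le C\delta^{1+c}$ and $\mathbb Q^\kappa(\mathcal G)\to1$. By Jensen's inequality,
$$\kappa\le x^M\cdot m\le\log\frac{\langle e^{s^M}\rangle_c}{\langle f\rangle_c}.$$
The numerator has bounded mean. Lemma 6(ii), applied to the cavity posterior, gives $\mathbb Q^\kappa(\langle f\rangle_c\le\delta)\le C\delta$. So $x^M\cdot m$ has bounded moments of all orders. By Hölder's inequality, the integrand in (18) is uniformly integrable.

*The limit.* Realize $x^M=x+(\kappa-x\cdot w)w$, with $x$ an independent Gaussian vector. For a cavity replica $w'$, purity gives $(x^M-x)\cdot(w'-m_c)\to0$. The same holds for replicas of the cavity target. So the projection limit in Lemma 8 remains valid under $\mathbb Q^\kappa$. With $\omega=x^M\cdot m_c$ and $\omega_*=x^M\cdot m_{*c}$, it gives, up to $o_P(1)$,
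$$\zeta=H_{1-r}(\omega_*),\qquad x^M\cdot m=\omega+vg_v(\omega).$$
Also $\|m-m_c\|\le\|\operatorname{Cov}_cw\|_{\rm op}^{1/2}/\langle f\rangle_c\to0$.

The pair $(\omega_*,\omega)$ converges to Brownian motion at times $(r,q)$, conditioned to end at $\kappa$. By (9) and (11), $(r,q)$ has the same limiting law under $\mathbb P$ and $\mathbb Q$, since the observation ignores the readings. As $\gamma_v(\kappa-\omega)=g_v(\omega)H_v(\omega)$, the limit of (18) is
$$\alpha\,\mathbb E\big[\chi\,g_v(\Omega_q)\,(\Omega_q+vg_v(\Omega_q)-\kappa q)\big].$$
By (6), $\mathbb E[\chi\,v\,(T_r(q)-t)]=0$ for every $\chi$. ∎

## F Proof of Theorem 2

The weight-only assertion is Lemma 11. Since SL is gradual, (b) implies (a).

**(a) implies (c).** Tameness at time zero says that the target is pure and the barycenter is stable. Let $r$ be a subsequential limit of $r_N$. Proposition 13 at $t=0$ gives $T_r(r)=0$.

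Suppose $r\notin\mathcal R$ with positive probability. By continuity, there are an open interval $O$ with $p:=\mathbb P(r\in O)>0$, and a nondegenerate compact interval $I\subset(\sup O,1)$, such that $T_r$ is strictly decreasing on $I$ for every admissible $r\in O$.

Choose $L$ so that $q_L>\max I$ with probability at least $1-p/4$, for large $N$. Take the grid of Lemma 12 with $\delta<\min(p/4,|I|/6)$. Pass to a joint limit of the overlaps on this grid. With positive probability, they start in $O$, end at or above $\max I$, and move by at most $|I|/3$ per step. They then take two distinct values in $I$. This contradicts Theorem 1.

**(c) implies (b).** The target is pure by Lemma 11. Let $C_t$ be the posterior covariance for SL. The filtering equation $dm_t=\sqrt N\,C_t\,d\tilde b_t$, with $\tilde b$ the innovation Brownian motion, gives
$$\int_0^\infty\mathbb E\|C_t\|_F^2\,dt\le\frac1N .$$
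Any bounded sequence $t_N$ therefore lies between pure times $t_N^-\le t_N^+$ within $N^{-1/2}$ of it. We take $t_N^-=0$ if necessary.

The set $\mathcal R\cap[0,\bar r]$ is compact. Let $\tilde r_N$ be a point of it nearest to $r_N$. By Proposition 13 and Lemma 5, the overlaps at $t_N^\pm$ both equal $T_{\tilde r_N}^{-1}(t_N)+o_P(1)$. The martingale property gives $\mathbb E\|m_{t_N^+}-m_{t_N^-}\|^2\to0$. By the law of total covariance, the observation at $t_N$ is also pure, with the same overlap.

For $t\le t'$, purity gives $\|m_{t'}-m_t\|^2=q_{t'}-q_t+o_P(1)$. The functions $T_r^{-1}$, for $r\in\mathcal R\cap[0,\bar r]$, are equicontinuous on $[0,L]$. Hence there is $\delta>0$ such that $\|m_t-m_{t'}\|\le\varepsilon/2$ with high probability, for any deterministic times in $[0,L]$ at distance at most $2\delta$.

In the truncated model, let $m_t^B=\mathbb E[w\mid X_{B^c},Y_t]$, with $|B|=\lceil\eta M\rceil$. The I-MMSE identity [20] says that the mutual information grows at rate $N/2$ times the mean squared error. With (8), it gives
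$$\frac N2\int_0^L\mathbb E\|m_t-m_t^B\|^2dt=I(X_B;Y_L\mid X_{B^c})\le C\eta N .$$
We can thus choose $t_j\in[j\delta,(j+1)\delta]\subset[0,L]$ with $\sum_j\mathbb E\|m_{t_j}-m^B_{t_j}\|^2\le C\eta/\delta$.

For $t\in[(j+1)\delta,(j+2)\delta)$, use $\hat m_t=m^B_{t_j}$. For $t<\delta$, use a stable estimator of the barycenter with accuracy $\varepsilon/2$. When $\eta$ is small enough, these estimators satisfy (2). ∎

## G Proof of Theorem 3

Here $o_\kappa(1)$ tends to zero as $\kappa\to-\infty$, uniformly in $a\le a_0$. The limit $N\to\infty$ is always taken first. Put $A=a_0+1$, $\rho=\rho(A)$ and $\epsilon_0=1/100$.

### G.1 Volume and small overlaps

Two standard normal variables with correlation at most $\rho$ are both below $\kappa$ with probability at most $e^{-\kappa^2/(1+\rho)}$. So $y=1-H_{1-\rho}(\sqrt\rho\,G)$ satisfies $\mathbb Ey=\Phi(\kappa)$ and $\mathbb Ey^2\le e^{-\kappa^2/(1+\rho)}$. The moments of $\log(1-y)$ are bounded uniformly in $\kappa<0$. Use $-\log(1-y)\le y+y^2(1-\log(1-y))$ and Hölder's inequality to get
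$$-\mathbb E\log(1-y)=(1+o_\kappa(1))\Phi(\kappa).$$

Let
$$L_n=\min(\log(Z_{n-1}/Z_n),AN)\,\mathbf 1\{Z_{n-1}\ge e^{-AN}\}.$$
Expand $-\log\zeta=\sum_\ell(1-\zeta)^\ell/\ell$. The first bound in Lemma 6(i) controls any fixed number of terms, and the second controls the remainder. Hence $L_n$ has conditional mean at most $-\mathbb E\log(1-y)+o(1)$, and bounded conditional variance.

With high probability, then, $\sum_nL_n\le(a+o_\kappa(1))N<AN$. By induction neither truncation is ever active, and
$$Z_M\ge e^{-(a+o_\kappa(1))N}.\tag{19}$$
This proves (V).

Fix $\eta\in[0,1/2]$. Let $X'$ share its first $\lfloor(1-\eta)M\rfloor$ patterns with $X$, the others being independent. Let $R$ be the overlap of independent samples $w^1,w^2$ from the two targets. By (7), $|R|\le\rho$ with high probability. The expected volume of pairs of solutions with $\epsilon_0\le|R|\le\rho$ is at most
$$2e^{-(N-1)\epsilon_0^2/2}\big(1-2\Phi(\kappa)+e^{-\kappa^2/(1+\rho)}\big)^M\le e^{-N(2a+\epsilon_0^2/2-o_\kappa(1))}.$$
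Comparison with (19) gives $|R|\le\epsilon_0$ with high probability. The same proof applies after one pattern is removed.

Consider a subsequential limit $\mathbf R$ of the overlap array of replicas from the two systems, with one pattern removed. By the Dovbysh–Sudakov theorem [21, Theorem 1.7], the off-diagonal entries of an exchangeable Gram array are inner products of conditionally i.i.d. Hilbert space vectors. Apply it to the even mixture of the two measures. Each vector is a limit point of the others, so its squared norm is at most $\epsilon_0$. Therefore $\mathbf R$ lies in the convex set
$$\mathcal C=\{\mathbf R:\ R_{ii}=1,\ \mathbf R\succeq(1-\epsilon_0)I\}.$$

### G.2 A contraction

Let $(s_i)$ be centered Gaussian with covariance $\mathbf R\in\mathcal C$, and put $\bar f=1-f$. Let $\Pi_{j,l}$ be the product of $\bar f(s_i)$ over $j$ further replicas of the first system and $l$ further replicas of the second. Define
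$$D_0=\sum_{j,l\ge0}\mathbb E[f(s_1)f(s_2)\Pi_{j,l}],\qquad D_1=\sum_{j,l\ge0}\mathbb E[\delta(s_1-\kappa)(s_2-\kappa R_{12})f(s_2)\Pi_{j,l}].$$
These series come from expanding the two cavity normalizations as $1/\zeta=\sum_j(1-\zeta)^j$.

**Lemma 14.** *On $\mathcal C$, we have $D_0=1+o_\kappa(1)$. The function $\Theta=\alpha D_1/D_0$ is bounded by some $\vartheta=o_\kappa(1)$, and is $\vartheta$-Lipschitz for the supremum norm.*

*Proof.* Write $s_i=y_i+\sqrt{1-\epsilon_0}\,G_i$ with $\operatorname{Var}y_i=\epsilon_0$, and integrate out the independent $G_i$. This smooths each factor. Call the smoothed versions of $\delta(s-\kappa)$, $\bar f(s)$ and $s\bar f(s)$ *small factors*. Since $(\kappa-y)^2\ge0.9\kappa^2-9y^2$, they and their derivatives are bounded by $Ce^{-0.4\kappa^2+5y^2}$. The other factors and their derivatives are bounded by $C(1+|\kappa|+|y|)$.

Every term of $D_0-1$ contains a small factor, after writing $f=1-\bar f$ in the term $j=l=0$. Every term of $D_1$ contains two. For $j=l=0$, this follows on replacing $f(s_2)$ by $-\bar f(s_2)$, which is allowed because $\mathbb E[s_2\mid s_1=\kappa]=\kappa R_{12}$.

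By Gaussian interpolation, a derivative in $R_{ii'}$ differentiates factors $i$ and $i'$ once each. For $R_{12}$, there is also the derivative of the explicit coefficient.

Consider a term of order $n=j+l$, or one of its derivatives. Bound at most four distinguished factors in $L^8$, using $\mathbb Ee^{40y^2}<\infty$. Bound the remaining product in $L^2$ by Hölder's inequality and
$$\mathbb E(1-H_{1-\epsilon_0}(y))^{n}\le Cn^{-10}\,\mathbb EH_{1-\epsilon_0}(y)^{-10}\le Cn^{-10}.$$
The resulting bound is $C\kappa^2(1+n)^{-5}e^{-0.4k\kappa^2}$, with $k=1$ for $D_0-1$ and $k=2$ for $D_1$.

There are $n+1$ terms of order $n$, each depending on $O((1+n)^2)$ entries, so the bounds are summable. Finally, $\alpha\le Ca_0e^{0.51\kappa^2}$. ∎

At the identity array, $\Theta=\alpha\gamma(\kappa)^2/\Phi(-\kappa)^2>0$. So $\Theta$, restricted to arrays with a constant off-diagonal entry in $[0,\epsilon_0]$, has a unique fixed point $r$.

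For smooth $\chi\ge0$, apply the divergence theorem in $w^1$ to the field $\chi(R)(w^2-Rw^1)$. Restrict expectations to the event that both volumes exceed $e^{-2AN}$. Then
$$\mathbb E[\chi(R)R]=\frac1N\sum_\mu\mathbb E\big[\chi(R)\,\delta(x^\mu\cdot w^1-\kappa)\,(x^\mu\cdot w^2-\kappa R)\big]+o(1).\tag{20}$$

Remove a shared pattern, and expand the normalizations $1/\zeta$ and $1/\zeta'$. Along a subsequence, $\mathbb E\chi(R)$ tends to $\mathbb E[\chi(R_{12})D_0]$, and the corresponding boundary term tends to $\mathbb E[\chi(R_{12})D_1]$.

To justify this, note that the series converge uniformly where $\zeta,\zeta'$ are bounded below. For $D_0$, Lemma 6(i) controls the remaining part. For $D_1$, condition on $x\cdot w^1=\kappa$ and average over $w^2$. By Jensen's inequality, the absolute weight is at most
$$C\zeta^{-1}\Big(1+\log\frac{\langle e^{|x\cdot w^2|}\rangle_c}{\zeta'}\Big).$$
As in Appendix E, $\zeta^{-1}$ has a bounded moment of some order greater than one. Moving $x\cdot w^1$ from $\kappa$ into $[\kappa,\kappa+1]$ changes every stability by at most $1$. So Lemma 6(i), with $b=\kappa+1$, bounds all moments of $\log(1/\zeta')$. The weight is therefore uniformly integrable.

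For an unshared pattern, the same calculation applies with $l=0$ and without the factor $f(s_2)$. The term $j=0$ of its boundary series vanishes. By the bounds in Lemma 14, all unshared patterns together contribute at most $\eta\,\mathbb E\chi(R)+o(1)$ in absolute value to (20). Hence
$$\big|\mathbb E[\chi(R_{12})D_0\,(R_{12}-(1-\eta)\Theta)]\big|\le\eta\,\mathbb E[\chi(R_{12})D_0].$$
Since $\chi\ge0$ is arbitrary and $D_0>0$,
$$\operatorname{ess\,sup}|R_{12}-r|\le\vartheta\,\operatorname{ess\,sup}\,\sup_{i\ne i'}|R_{ii'}-r|+2\eta .\tag{21}$$

When $\eta=0$, all off-diagonal entries have the same law, so (21) forces $R_{12}=r$. Thus the overlap converges to $r$, and the target is pure. Proposition 13 gives $T_r(r)=0$.

When $\eta>0$, the entries within each system equal $r$. For $\vartheta\le1/2$, (21) then gives $|R_{12}-r|\le4\eta$. Consequently,
$$\|m_*(X)-m_*(X')\|^2\le8\eta+o_P(1).$$
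The conditional mean of $m_*$ given the shared patterns is therefore a stable estimator. This proves part 1. Part 2 follows from Theorem 2.

### G.3 The constant $a_*$

Let $W$ be a standard Brownian motion, and put $z=(W_q-\kappa)/\sqrt v$. Then
$$\Lambda_r(q)=\alpha\,\mathbb E\frac{\psi(z)}{H_{1-r}(W_r)} .$$
The function $\psi_0(z)=\psi(z)/\Phi(-z)$ is continuous and vanishes at $\pm\infty$. Also $\mathbb E\Phi(-z)=\Phi(\kappa)$. Thus $\|\psi(z)\|_2\le C\Phi(\kappa)^{1/2}$. Since $r\le\epsilon_0$, we have $\|H_{1-r}(W_r)^{-1}-1\|_2\le Ce^{-0.4\kappa^2}$. By Cauchy–Schwarz, uniformly in $q$,
$$\Lambda_r(q)=a\,\mathbb E[\psi_0(z)\mid W_1<\kappa]+o_\kappa(1).$$

Under this conditioning, $E=|\kappa|(\kappa-W_1)$ converges in law to a standard exponential variable. With $x=|\kappa|\sqrt v$, the Brownian bridge representation gives
$$z=x-qE/x+\sqrt q\,G .$$
If $x\to0$ or $x\to\infty$, the conditional expectation tends to zero. If $x$ has a positive finite limit, then $q\to1$. The limiting law of $z$ then has density $xe^{xz-x^2/2}\Phi(-z)$, and the conditional expectation tends to the expression maximized in (4).

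It follows that $\sup_q\Lambda_r(q)=a/a_*+o_\kappa(1)$, which proves part 3. ∎
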